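# On the Computational Benefits of Feature Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be told about a symmetry by averaging its loss over transformed inputs (data augmentation) or by averaging its output (feature averaging). The two methods agree in the kernel and mean-field limits. We prove that their training costs can differ exponentially. For every nontrivial permutation group, there is an invariant task that one fully connected network learns by SGD in polynomial time when its output is averaged over two random transformations. With augmentation, noisy gradient descent on the population loss has exponential cost for every fully connected network. Assuming that learning parity with noise is hard, we also separate feature averaging from online SGD with one transformation per example, at any batch size. We then determine how much feature averaging can achieve. For the usual symmetries of images, sets, graphs and point clouds, it supplies enough information to simulate any smooth invariant architecture, up to a change of coordinates in the normalizer of the group. This ambiguity cannot be removed. A single-neuron example shows that, for a fixed network, either method can be much faster.

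## 1. Introduction

Labels are often unchanged when an input is mirrored, shifted, rotated or reordered. A practitioner who knows this can pass several transformed copies, or *views*, of each example through a network, and average either the losses or the outputs. The first choice is data augmentation (DA) and the second is feature averaging (FA). Neither needs a new architecture, and their costs per step are essentially equal.

Lyle et al. (2020) asked which method should be preferred and whether one trains faster. They ranked FA above DA using Jensen's inequality and PAC-Bayes bounds. They noted that upper bounds cannot make this ranking strict, and they left open how sampled averages interact with SGD. Later analyses of training have mostly found that augmentation matches built-in invariance (Section 2.1). This suggests that the choice stops mattering once data are plentiful.

We show that **averaging outputs over two views can be exponentially more efficient than averaging losses over the whole group**. On an invariant distribution, the expected gradient of DA does not depend on the group. The expected gradient of FA does, and for the standard groups it determines the group action.

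**Table 1.** Results for fully connected networks in dimension $d$.

| | Data augmentation | Feature averaging, two views | |
|---|---|---|---|
| Cost on a hard task, population gradients | $\Omega(2^d)$ | $\mathrm{poly}(d)$ | Theorem 6 |
| Online SGD (DA with one view, any batch size) | superpolynomial, conditionally | $\mathrm{poly}(d)$ | Theorem 7 |
| Coordinate changes left unresolved by population gradients | all of $O(d)$ | the normalizer | Theorem 9 |
| One neuron, even degree $p\ge4$ | $\tilde\Theta(d^{p-1})$ | $\tilde O(d)$ | Proposition 11 |
| One neuron, odd degree $p\ge3$ | $\tilde\Theta(d^{p-1})$ | superpolynomial | Proposition 11 |

### 1.1 Summary of Results

**Data augmentation** (Section 3) cannot avoid the known lower bounds for fully connected networks when batches are large. This holds for any number of views and epochs, and with averaging at test time (Theorem 2). Every nontrivial permutation group has an invariant task on which the bound is exponential (Proposition 3).

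**Feature averaging** (Section 4) learns these tasks with one explicit network, which does not depend on the group (Theorem 5). This gives our first main result, the separation in Theorem 6. The second is Theorem 9: on task families closed under the normalizer, two-view FA matches every smooth invariant architecture. That theorem counts gradient steps and their precision, and it allows arbitrary computation above the first layer.

Section 5 compares the methods on a standard single-neuron problem. Omitted proofs are in Appendix A.

## 2. Background

Inputs lie on $\mathcal X=\{x\in\mathbb R^d:|x|^2=d\}$, which has uniform measure $\sigma$. Inner products of functions are taken in $L^2(\sigma)$, and $\|\cdot\|$ on matrices is the operator norm. Let $\mathcal G\subset O(d)$ be a compact group, and let $G,G_1,G_2,\dots$ be independent Haar elements of it. The symmetrization of $f$ is $f^\circ(x)=\mathbb E f(Gx)$.

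A **task** is a law $D$ of $(X,Y)\in\mathcal X\times\{\pm1\}$ such that $(gX,Y)\sim D$ for every $g\in\mathcal G$. The risk is $R_D(f)=\mathbb E(f(X)-Y)^2$, so the zero predictor has risk 1. For $U\in O(d)$, let $UD$ be the law of $(UX,Y)$. It is a task for the group $U\mathcal GU^\top$. The **normalizer** is
$$N(\mathcal G)=\{U\in O(d):U\mathcal GU^\top=\mathcal G\}.$$

### 2.1 Two Ways to Average

A network $f(x;\theta,\xi)$ has parameters $\theta$ and may have internal noise $\xi$, such as the weight noise of a PAC-Bayes predictor. The noise is drawn independently for each example and is shared by its views. With $k$ views, the two sample losses are
$$
L_{\rm DA}=\frac1k\sum_{j=1}^k\frac12\big(f(G_jX)-Y\big)^2,\qquad
L_{\rm FA}=\frac12\Big(\frac1k\sum_{j=1}^kf(G_jX)-Y\Big)^2 .
$$
We put $\kappa=1/k$ and allow exact averaging, $k=\infty$. The losses coincide when $k=1$ or when $f$ is invariant.

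**Statistical benefits** of invariance were quantified by Chen et al. (2020), Elesedy and Zaidi (2021) and Mei et al. (2021). Shao et al. (2022) showed that DA can have suboptimal sample complexity when the input law need not be invariant.

**Training dynamics** under DA and under built-in invariance agree for kernel methods (Li et al., 2019; Mei et al., 2021). Maass and Fontbona (2024) proved that DA, FA and plain training have the same mean-field dynamics for symmetric data and initialization. At finite width, the stability of stationary points can differ (Nordenfors et al., 2023). Waber et al. (2026) obtained a polynomial gain from symmetry in multi-index models, attained equally by weight sharing and DA. Their loss is linear in the output, so the two averages coincide. Tahmasebi and Weber (2026) bound the number of transformations needed to reach a stationary point of the DA objective. We know of no earlier superpolynomial separation between FA and DA.

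### 2.2 Gradient Learners

We adapt the model of Abbe and Boix-Adserà (2022). A **learner** consists of a network, an initialization and a schedule of $T$ steps. The parameters are split into blocks, each with its own step size and weight decay at each step. Step $t$ updates the blocks being trained using the vector
$$\hat g_t(\theta_t)+\tau_t\zeta_t,\qquad \zeta_t\sim\mathcal N(0,I).$$
Here $\hat g_t$ is the batch mean of the gradient of $L_{\rm DA}$ or $L_{\rm FA}$, with the gradient of each squared-error term clipped to norm $B_t$.

A batch consists of at least $b$ distinct members of an i.i.d. sample, with indices fixed in advance. Batches are **fresh** if no example is reused. The case $b=\infty$ means population gradients. The output $\hat f$ is $f(\cdot\,;\theta_T,0)$ truncated to $[-1,1]$. The **cost** is
$$K=\sum_{t<T}B_t^2/\tau_t^2 .$$
It is polynomial when the number of steps and the gradient precision are polynomial.

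A learner is **fully connected** if $f(x;\theta,\xi)=h(Wx;\psi,\xi)$, where $W$ is one block, $W_0$ is independent of $\psi_0$, and $W_0U$ has the law of $W_0$ for all $U\in O(d)$. Gaussian and orthogonal initializations qualify. The head $h$ is arbitrary, so every width and depth is covered.

The following observation goes back to Ng (2004). Arguments of this kind separate convolutional from fully connected networks (Li et al., 2021; Malach and Shalev-Shwartz, 2021). Our separation keeps the network fixed.

**Lemma 1.** *If a fully connected learner outputs $\hat f$ on $(D,\mathcal G)$, then its output on $(UD,U\mathcal GU^\top)$ has the law of $\hat f\circ U^\top$.*

*Proof.* Replace $X$ by $UX$, $G_j$ by $UG_jU^\top$ and $W_0$ by $W_0U^\top$. Multiply the gradient noise of $W$ by $U^\top$ on the right. By induction, $W_t$ becomes $W_tU^\top$, while $\psi_t$ and all gradient norms are unchanged. ∎

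## 3. Data Augmentation Leaves Hard Tasks Hard

The **alignment** of a function $f$ is
$$A(f)=\sup_{\|v\|_2\le1}\mathbb E_{U}\langle f\circ U,v\rangle^2,$$
where $U$ is Haar on $O(d)$. Let $f_j$ be the component of $f$ in the space $\mathcal H_j$ of spherical harmonics of degree $j$. Abbe and Boix-Adserà (2022) showed that
$$A(f)=\max_j\|f_j\|_2^2/\dim\mathcal H_j. \tag{1}$$
Their lower bound, based on the method of Abbe and Sandon (2020), extends to augmented batches.

**Theorem 2.** *Let $X\sim\sigma$, $f_*(x)=\mathbb E[Y\mid X=x]$ and $A=A(f_*)$. Every fully connected learner trained with DA, with any number of views, satisfies*
$$\mathbb E R_D(\hat f)\ge1-2\sqrt A-\sqrt{K(A+1/b)} .$$
*The same bound holds for $\hat f^\circ$.*

To construct a hard task, put
$$P=\mathbb E\,G,\qquad q(x)=|Px|^2 .$$
The matrix $P$ projects orthogonally onto the vectors fixed by $\mathcal G$, and $q$ is invariant. Every nontrivial permutation group has $0\ne P\ne I$, since it fixes the all-ones vector and moves some other vector. For a mirror flip, $q$ measures how similar an image is to its reflection.

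**Proposition 3.** *Let $d\ge6$ and $0\ne P\ne I$. There is $F:\mathbb R\to\{\pm1\}$, with at most $d$ sign changes, such that $A(F\circ q)\le2^{-d}$. For each $h\in(0,1)$, some $h^{-1}$-Lipschitz $F_h:\mathbb R\to[-1,1]$ satisfies*
$$\|F_h\circ q-F\circ q\|_2^2\le12dh^{1/3}.$$

Oscillating functions of a quadratic form also appear in the depth separation of Daniely (2017).

## 4. Feature Averaging Can Be Exponentially Faster

### 4.1 What a Second View Reveals

Conditionally on $(X,Y,\xi)$, the average of $k$ outputs has mean $f^\circ(X)$ and $\kappa$ times the variance of one output. Therefore
$$\mathbb EL_{\rm FA}=\mathbb EL_{\rm DA}-\frac{1-\kappa}{2}\,\mathbb E\big(f(X)-f^\circ(X)\big)^2. \tag{2}$$
The first term on the right does not depend on the group. The second vanishes in a symmetric mean-field limit, where $f=f^\circ$. Otherwise it already has half of its full size at $k=2$. Related two-sample identities were used for estimation by van der Wilk et al. (2018).

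**Lemma 4.** *Let $\phi$ be a bounded feature map with $\phi(gx)=\pi(g)\phi(x)$, where $\pi$ is an orthogonal representation. Put $S=\mathbb E\pi(G)$, $\Sigma=\mathbb E\phi(X)\phi(X)^\top$ and $\bar\phi=k^{-1}\sum_j\phi(G_jX)$. Then*
$$\mathbb E\,\bar\phi\bar\phi^\top=\big(\kappa I+(1-\kappa)S\big)\Sigma .$$

*Proof.* Equal indices contribute $\Sigma$ and distinct indices contribute $S\Sigma S$. By invariance, $\Sigma$ commutes with each $\pi(g)$, and hence with the orthogonal projection $S$. ∎

Consider the network $\xi^\top V\phi(x)$, where $\xi$ is a vector of independent fair signs. Its expected gradient in $V$ is $V\Sigma$ under DA and $V(\kappa I+(1-\kappa)S)\Sigma$ under FA. Noise of this kind acts as a quadratic regularizer (Wager et al., 2013). Under FA, the regularizer distinguishes invariant features from the others.

### 4.2 An Exponential Separation

Let $\rho=(\rho_0,\dots,\rho_m)$, where $\rho_i(t)=\max\{0,1-|mt/d-i|\}$. Each $\rho_i$ is a combination of three ReLUs. Consider the fully connected network
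$$f(x)=c^\top\rho(|Wx|^2)+s\,\xi^\top Wx, \tag{3}$$
with $W_0$ Haar on $O(d)$, $c_0=0$ and $\xi$ uniform on $\{\pm1\}^d$. It has a quadratic layer, a scalar bottleneck, a ReLU layer, and a noisy skip connection of fixed scale $s$. Wang et al. (2024) use a similar bottleneck. We train $W$ and $c$ jointly, at constant step sizes, with weight decay on $c$.

**Theorem 5.** *Given $d$, $L\ge1$ and $\varepsilon\in(0,1)$, there are hyperparameters for (3) and thresholds $b_0,\tau_0$ with the following property. Let $\mathcal G$ be any compact subgroup of $O(d)$ and let $D$ be any task with $\mathbb EXX^\top=I$. Train with FA, using $k\ge2$ views, fresh batches of size $b\ge b_0$ and noise $\tau\in[0,\tau_0]$. Then*
$$\mathbb ER_D(\hat f)\le R_D(F\circ q)+\varepsilon$$
*for every $L$-Lipschitz $F:\mathbb R\to[-1,1]$. The hyperparameters, the thresholds and their reciprocals are polynomially bounded in $(d,L,1/\varepsilon)$.*

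The proof takes $s$ large. The matrix $W$ then shrinks at rate 1 on the range of $P$ and at rate $\kappa$ on its complement. For $k\ge2$, the bottleneck therefore becomes, up to a small error, an invertible affine function of $q$. For $k=1$, the two rates are equal.

**Theorem 6 (separation).** *Let $d\ge6$, and let $\mathcal G$ be a nontrivial permutation group or, more generally, a compact group with $0\ne P\ne I$. There is a noiseless task $D$ with $X\sim\sigma$ such that:*

1. *With two-view FA, network (3) attains $\mathbb ER_D(\hat f)\le\varepsilon$ for every batch size $b\ge b_0$. Its size and the quantities $T,K,b_0$ are polynomial in $d$ and $1/\varepsilon$.*
2. *With DA and any number of views, every fully connected learner satisfies*
$$\mathbb ER_D(\hat f)\ge1-2^{1-d/2}-\sqrt{K(2^{-d}+1/b)},$$
*even if $\hat f$ is symmetrized at test time.*

*Proof.* Take $Y=F(q(X))$ from Proposition 3. Part 2 is Theorem 2. For part 1, apply Theorem 5 with accuracy $\varepsilon/2$ to $F_h$, where $h=(\varepsilon/24d)^3$. ∎

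Thus DA needs $K\ge\min\{b,2^d\}/32$ to reach risk $1/2$. The gap also appears in a single polynomial-time training procedure. Fix $\varepsilon$ and run the learner of part 1 with $b\ge\max\{b_0,K/\varepsilon^2\}$. Its risk is at most $\varepsilon$. Moving the average outside the loss, with nothing else changed, raises the risk to at least $1-\varepsilon-o(1)$.

### 4.3 Augmentation with Small Batches

For the common form of DA with one view per example, a hardness assumption removes the need for large batches and injected noise.

In **learning parity with noise** (LPN), a secret $a$ is uniform on $\{0,1\}^n$. One observes independent pairs $(v,(-1)^{a\cdot v}z)$, where $v$ is uniform and $z$ is an independent sign of mean $1/2$. We assume that no polynomial-time algorithm produces an efficient $[-1,1]$-valued predictor whose expected absolute correlation with $(-1)^{a\cdot v}$ is inverse polynomial. By Goldreich and Levin (1989), such a predictor would reveal $a$ with inverse polynomial probability.

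Let $X$ be uniform on $\{\pm1\}^d$, and consider either of two settings:

- $\mathcal G$ permutes the coordinates transitively, as cyclic shifts do. Here $n=d\equiv1\pmod4$ and $u_i=\mathbb 1[X_i=-1]$.
- $\mathcal G$ is generated by the flip exchanging $x_i$ and $x_{n+i}$ for all $i\le n$. Here $d=2n$ and $u_i=\mathbb 1[X_i\ne X_{n+i}]$.

Let $|u|$ be the Hamming weight and put $Y=(-1)^{\binom{|u|}2}z$. The Bayes risk is $3/4$.

**Theorem 7.** *In both settings, network (3) with two-view FA reaches expected risk $3/4+\varepsilon$ in polynomial time. Under the LPN assumption, no polynomial-time fully connected learner using one-view DA and fresh batches reaches expected risk $1-d^{-O(1)}$. This holds for every batch size, including without clipping or injected noise.*

The reduction follows an idea of Abbe and Boix-Adserà (2022), who treated the sum of the inputs modulo 8.

### 4.4 Two Views Match Every Invariant Architecture

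We now determine the limit of what FA can achieve. Call $\mathcal G$ **standard** if it has one of two forms.

- **(G1)** For a fixed $r$, $\mathcal G$ is a permutation group containing every permutation that preserves each $\mathcal G$-orbit of tuples of at most $r$ distinct coordinates.
- **(G2)** $\mathcal G$ is a fixed compact group $\mathcal G_0\subset O(d_0)$, acting simultaneously on $n\ge d_0$ points of $\mathbb R^{d_0}$.

Type (G1) consists of the automorphism groups of relational structures of bounded arity. It includes the shifts, flips and quarter-turns of a periodic pixel grid, and the relabelings of a point cloud or graph. Type (G2) includes three-dimensional rotations. Constants below may depend on $r$ or $\mathcal G_0$.

Let $\phi(x)\in\mathbb R^{d_\ell}$ list an orthonormal basis of the polynomials of degree at most $\ell$ in $L^2(\sigma)$. Then $\phi(Ux)=\pi(U)\phi(x)$ for an orthogonal representation $\pi$ of $O(d)$, and $|\phi(x)|^2=d_\ell\le(d+1)^\ell$. Put $S=\mathbb E\pi(G)$. The next lemma says that $S$ determines the group action with polynomial stability.

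**Lemma 8.** *For standard $\mathcal G$ and $d\ge2$, there are constants $\ell,C$ such that, for all $U\in O(d)$,*
$$\operatorname{dist}\big(U,N(\mathcal G)\big)\le d^C\,\|\pi(U)S\pi(U)^\top-S\|^{1/C}.$$

Fix this $\ell$. A task is **$\gamma$-regular** if $\mathbb E\phi(X)\phi(X)^\top\succeq\gamma I$. This holds, for instance, if $X$ has density at least $\gamma$ with respect to $\sigma$. A learner is **$\Lambda$-smooth**, for $\Lambda\ge1$, if $f$ and $\nabla_\theta f$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $x$, uniformly in $\theta$ and $\xi$. Sigmoid networks of bounded depth and polynomial size, with smoothly clamped weights, have polynomial $\Lambda$.

**Theorem 9 (characterization).** *Let $\mathcal G$ be standard and $k\ge2$.*

1. *A fully connected learner using FA has the same expected risk on $D$ and on $ND$, for every $N\in N(\mathcal G)$.*
2. *Let $\mathcal B$ be a $\Lambda$-smooth learner of any architecture, trained with $k$-view FA for $T$ steps with noise at least $\tau>0$. For $\gamma,\delta\in(0,1)$, there is a fully connected learner $\mathcal A$, using $k$-view FA, such that every $\gamma$-regular task satisfies*
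$$\mathbb ER_D(\hat f_{\mathcal A})\le\sup_{N\in N(\mathcal G)}\mathbb ER_{ND}(\hat f_{\mathcal B})+\delta .$$
*Here each learner is trained on the task on which it is evaluated. The learner $\mathcal A$ takes one extra step and then follows the schedule of $\mathcal B$. The cost and required batch size of that step, and the number of extra parameters, are polynomial in $d,\Lambda,T,1/\tau,1/\gamma,1/\delta$.*

Averaging has no effect on an invariant network. Part 2 with $k=2$ therefore covers every smooth invariant architecture under ordinary training. If such an architecture learns all the tasks $ND$, then a fully connected learner with two views learns $D$. By part 1, a fully connected learner cannot learn $D$ without learning all of them.

For DA with population gradients, the run does not depend on $\mathcal G$. By Lemma 1, the learner must then handle $UD$ for every $U\in O(d)$. **Feature averaging replaces $O(d)$ by the normalizer.** For the full symmetric group, the normalizer acts on tasks only by changing the signs of the mean and of the centered input. At most four tasks remain.

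The head of $\mathcal A$ solves a matching problem, and we do not bound the time needed to evaluate it. Like a statistical query characterization, Theorem 9 measures the information available from gradients. In that sense, it also extends the separation to rotations, for which $P=0$.

**Corollary 10.** *Let $SO(3)$ or $O(3)$ act on $n\ge3$ points. Both conclusions of Theorem 6 hold, with a learner from Theorem 9 in place of (3) and with size measured by the number of parameters.*

## 5. Example: A Single Neuron

The second term in (2) also matters without internal noise or large batches. In this section, let $X\sim\mathcal N(0,I_d)$ and $Y=h_p(u\cdot X)$, where $|u|=1$ and $h_p$ is the normalized Hermite polynomial of fixed degree $p\ge3$. This law is invariant under $\mathcal G=\{I,2uu^\top-I\}$.

Train $h_p(w\cdot x)$ by online SGD on the unit sphere. Each step uses one fresh example, takes a spherical gradient step of size $\eta$, and renormalizes. Start uniformly on the half-sphere where the overlap $\mu=w\cdot u$ is nonnegative.

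**Proposition 11.** *The following hold in probability as $d\to\infty$.*

1. *With DA and any $k$, $\tilde O(d^{p-1})$ steps give $\mu\to1$ for a suitable $\eta$. If $T=o(d^{p-1})$ and $\eta=O((dT)^{-1/2})$, then $\max_{t\le T}|\mu_t|\to0$.*
2. *With FA, $k\ge2$ and even $p$, $\tilde O(d)$ steps give $\mu\to1$ for a suitable $\eta$.*
3. *With FA, $k\ge2$ and odd $p$, we have $\max_{t\le T}|\mu_t|\to0$ whenever $T\le d^{O(1)}$ and $\eta\le d^{-\Omega(1)}$.*

For a fixed network, then, neither method is always faster.

## 6. Practical Implications and Conclusions

**Averaging during training differs from averaging afterwards.** Test-time symmetrization does not repair the DA learner of Theorem 6. The benefit of FA comes from the features it causes the network to learn.

**The second view matters most.** One view gives DA. By Lemma 4, two views already reveal the projection onto invariant features, and further views at most double its coefficient.

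**Judge averaging together with the network.** Its additional gradient term can lead toward the useful features or away from them.

Our hard tasks are worst-case constructions, and we make no claim about the size of the effect on natural data. The lower bounds for general networks also leave out DA that combines small batches with several views, or repeated use, of an example. There the sampling fluctuations depend on the group, and a learner may be able to exploit them.

## A. Proofs

### A.1 Proof of Theorem 2

Draw a Haar $U\in O(d)$ and run the learner on $(UD,U\mathcal GU^\top)$. The regression function is $f_U=f_*\circ U^\top$. By Lemma 1, $\langle f_U,\hat f\rangle$ has the same law as $\langle f_*,\hat f\rangle$ in the original run.

Fix $t$ and $\theta$. The clipped gradient of one squared-error term, averaged over $\xi$, can be written as $a(x)+y\,v(x)$ with $|v(x)|\le B_t$. Each view, together with its label, has law $UD$. Hence
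$$\mathbb E[\hat g_t(\theta)\mid U]=\Gamma_t(\theta)+\langle f_U,v\rangle,\qquad\Gamma_t(\theta)=\int a\,d\sigma .$$
Apply the definition of $A$ to each coordinate of $v$. Distinct examples contribute conditionally independent vectors of norm at most $B_t$, so
$$\mathbb E|\hat g_t(\theta)-\Gamma_t(\theta)|^2\le B_t^2(A+1/b). \tag{4}$$

Define a reference run by replacing $\hat g_t$ with $\Gamma_t$. Let $\Omega$ collect $U$, the data, the views and the internal noise. The reference run is independent of $\Omega$. Given $\Omega$, both runs are Markov chains with Gaussian increments of the same covariance. By the chain rule and (4), the joint laws of $\Omega$ and the trajectory satisfy
$$\mathrm{KL}(\text{reference}\,\|\,\text{actual})\le\sum_t\frac{\mathbb E_{\rm ref}|\hat g_t(\theta_t)-\Gamma_t(\theta_t)|^2}{2\tau_t^2}\le\frac{K(A+1/b)}2 .$$

The variable $|\langle f_U,\hat f\rangle|$ lies in $[0,1]$ and has mean at most $\sqrt A$ in the reference run. By Pinsker's inequality, its actual mean is at most $\sqrt A+\frac12\sqrt{K(A+1/b)}$. Finally, $R_D(f)\ge1-2\langle f_*,f\rangle$ and $\langle f_*,\hat f^\circ\rangle=\langle f_*,\hat f\rangle$. ∎

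### A.2 Proof of Proposition 3

Write $X=\sqrt d\,Z/|Z|$ with $Z$ standard Gaussian, and fix $t\in[0,d]$. The event $|q(X)-t|\le h$ implies
$$|Z|^2/d>h^{-1/3}\quad\text{or}\quad|Z^\top(P-tI/d)Z|\le h^{2/3}.$$
The first event has probability at most $h^{1/3}$. The matrix $P-tI/d$ has an eigenvalue of modulus at least $1/2$. Condition on the other coordinates in an eigenbasis. The second event then confines a squared standard Gaussian to an interval of length at most $4h^{2/3}$, which has probability at most $2h^{1/3}$. Thus
$$\mathbb P(|q(X)-t|\le h)\le3h^{1/3}. \tag{5}$$

The theorem of Hobby and Rice (1965) concerns $n$ integrable functions on an interval with a finite atomless measure. It provides a $\{\pm1\}$-valued function, with at most $n$ sign changes, that is orthogonal to all of them. Apply it to $1,t,\dots,t^{d-1}$ and the law of $q$. Extend the resulting $F$ as a constant beyond each end of $[0,d]$.

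Average any polynomial of degree less than $2d$ over $O(\operatorname{im}P)\times O(\ker P)$. This preserves its inner product with $F\circ q$. The average is a polynomial of degree less than $d$ in $|Px|^2$ and $|x-Px|^2$, hence in $q$ on $\mathcal X$. So $F\circ q$ has no harmonics of degree below $2d$. For $j\ge2d$,
$$\dim\mathcal H_j\ge\binom{j+d-2}{d-2}\ge3^{d-2}\ge2^d .$$
Equation (1) gives the alignment bound.

Let $F_h(t)$ be the mean of $F$ on $[t-h,t+h]$. It is $h^{-1}$-Lipschitz and differs from $F$, by at most 2, only within distance $h$ of a sign change. Now apply (5). ∎

### A.3 Proof of Theorem 5

It suffices to prove an excess risk of $O(\varepsilon)$ with an absolute constant. Choose, in order,
$$m=\Big\lceil\frac{Ld}\varepsilon\Big\rceil,\quad\alpha=\frac\varepsilon{m+1},\quad T_0=\Big\lceil\frac2\alpha\log\frac1{\alpha\varepsilon}\Big\rceil,\quad\nu=\frac{\varepsilon\alpha^2}m,$$
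$$T=\lceil T_0/\nu\rceil,\qquad s^2=(48m/\alpha^2+1)/\nu .$$
With $g^W,g^c$ denoting the noisy batch gradients, use the updates
$$W\leftarrow W-\frac{g^W}{s^2T},\qquad c\leftarrow c-\tfrac12(g^c+\alpha c).$$
Note that $|\rho|\le1$ and that $\rho$ is $(2m/d)$-Lipschitz. At its kinks we use right derivatives.

**Expected gradients.** Let $\bar x$ and $\bar\rho$ be the averages of $G_jX$ and $\rho(|WG_jX|^2)$ over the views. Put $e=c^\top\bar\rho-Y$ and $J=\nabla_W(c^\top\bar\rho)$. The sample gradient is
$$(s\xi^\top W\bar x+e)\,\big(s\xi\bar x^\top+J,\ \bar\rho\big).$$
Terms linear in $\xi$ have mean zero. By Lemma 4 with $\phi(x)=x$, the two expected gradients are
$$s^2WM+\mathbb E[eJ]\qquad\text{and}\qquad Hc-v,$$
where $M=P+\kappa(I-P)$, $H=\mathbb E\bar\rho\bar\rho^\top$ and $v=\mathbb EY\bar\rho$. We have $0\preceq H\preceq I$ and $|v|\le1$.

**Control of the trajectory.** In the region $\|W\|\le2$, $|c|\le2/\alpha$, we have $|e|\le3/\alpha$ and $\|J\|_F\le16m/\alpha$. The sample gradient therefore has norm at most
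$$B=(2sd+3/\alpha)(sd+16m/\alpha+1).$$
Use this clipping radius, so that clipping is inactive in the region. Choose $b_0,\tau_0$ with
$$B^2/b_0+\tau_0^2(d^2+m+1)\le\varepsilon\nu^2/T .$$
By Chebyshev's inequality and a union bound, with probability at least $1-\varepsilon$ every step started in the region has gradient error at most $\nu$. Work on this event.

Within the region, $W_{t+1}$ differs from $W_t(I-M/T)$ by at most $(48m/\alpha^2+1)/(s^2T)=\nu/T$. Since $\|I-M/T\|\le1$,
$$\|W_t-W_0(I-M/T)^t\|\le\nu. \tag{6}$$
Also $|c_{t+1}|\le(1-\alpha/2)|c_t|+1$. By induction, the trajectory never leaves the region.

**The learned feature.** Put $W_*=W_0(I-M/T)^T$. Then
$$|W_*x|^2=ad-(a-a')q(x)\in[0,d],$$
where $a=(1-\kappa/T)^{2T}\ge1/4$ and $a'=(1-1/T)^{2T}\le e^{-2}$. Thus $a-a'\ge1/10$, and $F\circ q$ is a $10L$-Lipschitz function of $|W_*x|^2$.

Put $\rho_*(x)=\rho(|W_*x|^2)$, which is invariant. Linear interpolation gives $c'\in[-1,1]^{m+1}$ with $\|c'^\top\rho_*-F\circ q\|_\infty\le10\varepsilon$. On $[-1,1]$-valued functions, risk is 4-Lipschitz in the uniform norm. The minimizer $c_*$ of $R_D(c^\top\rho_*)+\alpha|c|^2$ therefore satisfies
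$$R_D(c_*^\top\rho_*)\le R_D(F\circ q)+41\varepsilon. \tag{7}$$
It equals $(H_*+\alpha I)^{-1}v_*$, where $H_*,v_*$ are evaluated at $W_*$. In particular, $|c_*|\le1/\alpha$.

**The last $T_0$ steps.** For $t\ge T-T_0$, (6) gives $\|W_t-W_*\|\le2\nu$. Hence
$$|\rho(|W_tgx|^2)-\rho_*(x)|\le12m\nu\qquad\text{for all }g\in\mathcal G,\ x\in\mathcal X.$$
It follows that $\|H_t-H_*\|\le24m\nu$ and $|v_t-v_*|\le12m\nu$. Therefore
$$|c_{t+1}-c_*|\le(1-\alpha/2)|c_t-c_*|+31m\nu/\alpha .$$
The final network, at $\xi=0$, is thus uniformly within
$$\frac3\alpha e^{-\alpha T_0/2}+\frac{74m\nu}{\alpha^2}\le77\varepsilon$$
of $c_*^\top\rho_*$. Truncation is 1-Lipschitz and does not increase risk, so (7) gives an excess risk of $O(\varepsilon)$. The exceptional event adds at most $4\varepsilon$. ∎

### A.4 Proof of Theorem 7

In the transitive setting, $q=(d-2|u|)^2/d$. Since $d\equiv1\pmod 4$, replacing $|u|$ by $d-|u|$ preserves $\binom{|u|}2$ modulo 2. In the mirror setting, $q=2(n-|u|)$. In both, the regression function depends only on $q$, and distinct values of $q$ differ by at least $1/d$. Theorem 5 applies with $L=d$.

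For the lower bound, write $e(v)=\binom{|v|}2$. Expanding $\sum_{i<j}(v_i+a_i)(v_j+a_j)$ gives
$$e(v\oplus a)\equiv e(v)+e(a)+|v||a|+a\cdot v\pmod2 .$$
Let $U$ multiply coordinate $i\le n$ by $(-1)^{a_i}$. Then $u(Ux)=u(x)\oplus a$.

Guess the parities of $e(a)$ and $|a|$. Both guesses are right with probability $1/4$. From an LPN sample $(v,y)$, draw $x$ uniformly subject to $u(x)=v$, and give it the label $y(-1)^{e(v)+e(a)+|v||a|}$. For correct guesses, this is a sample from $UD$.

With one view and fresh batches, the augmented examples are i.i.d. from the task. We can therefore run the learner on $UD$ without knowing $U\mathcal GU^\top$. By Lemma 1, an expected risk of at most $1-d^{-C}$ on $D$ gives an expected label correlation of at least $d^{-C}/2$ on $UD$. The randomized predictor
$$v\mapsto\hat f(x)(-1)^{e(v)+e(a)+|v||a|},$$
with $x$ drawn as above, then contradicts the assumption. ∎

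### A.5 Proof of Lemma 8

Put $S'=\pi(U)S\pi(U)^\top$ and $\Delta=\|S'-S\|\le1$. Call a quantity *small* if it is at most $d^C\Delta^{1/C}$ for a constant $C$. We may assume $\Delta\le d^{-C'}$ for a large constant $C'$, since otherwise the claim holds after increasing $C$. Each small quantity below is then less than any constant we need.

**Invariants are nearly preserved.** Let $Q=UgU^\top$ with $g\in\mathcal G$. Then $S'\pi(Q)=S'$. An invariant polynomial $w=v^\top\phi$ satisfies $v^\top S=v^\top$, so
$$v^\top(\pi(Q)-I)=v^\top(S-S')(\pi(Q)-I).$$
Consequently, on $\mathcal X$,
$$\|w\circ Q-w\|_\infty\le2\sqrt{d_\ell}\,\Delta\,\|w\|_\infty. \tag{8}$$
We use (8) to find a continuous homomorphism $\beta:\mathcal G\to\mathcal G$ such that $\|\beta(g)-UgU^\top\|$ is small, uniformly in $g$.

**Type (G1).** Take $\ell=\max\{3,r(r+1)/2\}$. The polynomial $\sum_ix_i^3$ is invariant. By (8) and homogeneity, $1-\sum_j(Qe_i)_j^3$ is small. Every unit vector satisfies $\sum_jv_j^3\le\max_jv_j$, so each column of $Q$ is at small distance from a coordinate vector. By orthogonality, $Q$ is at small distance from a permutation matrix $\Pi$.

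For an orbit $\mathcal O$ of $j$-tuples of distinct coordinates, with $j\le r$, put
$$w_{\mathcal O}(x)=\sum_{(i_1,\dots,i_j)\in\mathcal O}x_{i_1}x_{i_2}^2\cdots x_{i_j}^j .$$
This polynomial is invariant, and its supremum and Lipschitz constant on $\mathcal X$ are polynomial in $d$. Hence $w_{\mathcal O}\circ\Pi-w_{\mathcal O}$ is uniformly small on $\mathcal X$.

This difference is homogeneous and has integer coefficients. If it were nonzero, it would take a nonzero integer value on $\{0,\dots,\ell\}^d$. By rescaling, it would have modulus at least $\ell^{-\ell}$ somewhere on $\mathcal X$. So it is zero. Each monomial determines its tuple, so $\Pi$ preserves every $\mathcal O$ and lies in $\mathcal G$.

Set $\beta(g)=\Pi$. The matrices $\beta(gg')$ and $\beta(g)\beta(g')$ are at small distance, while distinct permutation matrices are at distance at least 1. Thus $\beta$ is a homomorphism.

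**Type (G2).** Write $x=(x_1,\dots,x_n)$. Applying (8) to $x_i\cdot x_j$ shows that $Q$ commutes, up to small error, with each $(e_ie_j^\top+e_je_i^\top)\otimes I_{d_0}$. The case $i=j$ shows that the off-diagonal blocks of $Q$ are small. The case $i\ne j$ shows that its diagonal blocks have small differences. So $Q$ is at small distance from $I_n\otimes Q_0$, where $Q_0$ is the orthogonal polar factor of its first block.

A compact matrix group is real algebraic, so $\mathcal G_0$ is the zero set of a nonnegative polynomial $w_0$ on matrices. Averaging over left multiplication by $\mathcal G_0$ makes $w_0$ invariant and preserves its zero set. Take $\ell\ge\max\{2,\deg w_0\}$. Apply (8) to $w_0([x_1\cdots x_{d_0}]/\sqrt n)$ at the point
$$(\sqrt n\,e_1,\dots,\sqrt n\,e_{d_0},0,\dots,0)\in\mathcal X.$$
It follows that $w_0(Q_0)$ is small. The Łojasiewicz inequality on $O(d_0)$ gives $\operatorname{dist}(Q_0,\mathcal G_0)\le Cw_0(Q_0)^{1/C}$, which is also small.

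Frobenius nearest-point projection onto the compact manifold $\mathcal G_0$ is continuous near $\mathcal G_0$. We thus obtain a continuous map $\mathcal G_0\to\mathcal G_0$ that is multiplicative up to small error. We now use a theorem of Grove et al. (1974). For fixed compact Lie groups, a continuous map that is multiplicative up to a sufficiently small uniform error $\epsilon$ lies within $O(\epsilon)$ of a continuous homomorphism. This gives $\beta$.

**Conjugation.** We finish with the standard averaging argument for the conjugacy of nearby compact groups (compare Montgomery and Zippin, 1942). Put $Z=\mathbb E[\beta(G)UG^\top]$. Then $\|Z-U\|$ is small, and $\beta(g)Z=Zg$ for every $g$. Hence $Z^\top Z$ commutes with $\mathcal G$.

The orthogonal matrix $N=Z(Z^\top Z)^{-1/2}$ is at small distance from $U$ and satisfies $NgN^\top=\beta(g)$. So $N\mathcal GN^\top\subset\mathcal G$. The two groups have the same dimension and the same number of components, and are therefore equal. ∎

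### A.6 Proof of Theorem 9

Part 1 follows from Lemma 1, since $N\mathcal GN^\top=\mathcal G$. We prove part 2.

**The network.** Let $W$ be Haar on $O(d)$ and frozen, and write $z=Wx$. Put $\Phi=(1,\phi,\phi\otimes\phi)$. Its dimension and its squared norm both equal $n_\Phi=1+d_\ell+d_\ell^2$. The head has a square matrix $V$, initialized to $I$, and the parameters $\theta$ of $\mathcal B$. It outputs
$$
\begin{cases}
\xi'^\top V\Phi(z),&\|V-I\|_F<1/2,\\
f_{\mathcal B}(Q(V)^\top z;\theta,\xi),&\text{otherwise}.
\end{cases}
$$
Here $\xi'$ has independent fair signs, and $Q(V)\in O(d)$ is defined below.

**The first step.** Train only $V$, with step size 1, on a separate batch. The sample gradient has norm at most $n_\Phi(n_\Phi+1)$, which we take as the clipping radius. Its mean is $H=\mathbb E[\bar\Phi\bar\Phi^\top\mid W]$, where $\bar\Phi$ averages $\Phi(WG_jX)$ over the views.

Fix $\nu\le\gamma/2$. By Chebyshev's inequality, a batch size and inverse noise polynomial in $d,1/\nu,1/\delta$ give
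$$\|(I-V)-H\|_F\le\nu \tag{9}$$
with probability at least $1-\delta/8$. Work on this event. Since $H_{11}=1$, the head now uses its second branch.

**Recovering the coordinates.** Put $S_W=\pi(W)S\pi(W)^\top$ and $\Sigma_W=\mathbb E[\phi(WX)\phi(WX)^\top\mid W]\succeq\gamma I$. The first row of $H$ contains the entries of $\Sigma_W$. By Lemma 4, the $(\phi,\phi)$ block of $H$ is
$$M=\big(\kappa I+(1-\kappa)S_W\big)\Sigma_W .$$
Read the corresponding estimates $\hat\Sigma,\hat M$ from $I-V$, and set
$$\hat S=(\hat M\hat\Sigma^{-1}-\kappa I)/(1-\kappa).$$
We have $\|\hat\Sigma^{-1}\|\le2/\gamma$, $\|M\Sigma_W^{-1}\|\le1$, and
$$\hat M\hat\Sigma^{-1}-M\Sigma_W^{-1}=\big(\hat M-M+M\Sigma_W^{-1}(\Sigma_W-\hat\Sigma)\big)\hat\Sigma^{-1}.$$
Since $\kappa\le1/2$, it follows that $\|\hat S-S_W\|\le8\nu/\gamma$.

Let $Q(V)$ be a measurable minimizer of $\|\pi(Q)S\pi(Q)^\top-\hat S\|$ over $O(d)$, with $Q(V)=I$ if $\hat\Sigma$ is singular. The matrix $W$ is a candidate, so $U=Q(V)^\top W$ satisfies
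$$\|\pi(U)S\pi(U)^\top-S\|\le16\nu/\gamma .$$
By Lemma 8, for any $\epsilon>0$, a value of $\nu$ inverse polynomial in $d,1/\gamma,1/\epsilon$ ensures $\|U-N\|\le\epsilon$ for some $N\in N(\mathcal G)$.

**The remaining steps.** Freeze $V$ and train $\theta$ with the schedule of $\mathcal B$. Condition on $W$ and the first step. The network is $f_{\mathcal B}(Ux)$. If it were $f_{\mathcal B}(Nx)$, the run would be exactly that of $\mathcal B$ on $ND$. Indeed, $NG_jX=(NG_jN^\top)(NX)$, and $NG_jN^\top$ is Haar on $\mathcal G$.

On the same data and parameters, the two sample gradients differ by at most $3\Lambda^2\epsilon\sqrt d$. Clipping does not increase this difference. By the chain rule, as in A.1, the KL divergence between the two runs is at most $9\Lambda^4\epsilon^2dT/(2\tau^2)$. For equal parameters, the predictors differ uniformly by at most $\Lambda\epsilon\sqrt d$.

Risks lie in $[0,4]$. By Pinsker's inequality, an inverse polynomial $\epsilon$ makes the expected risks differ by at most $\delta/2$. Failure of (9) adds at most $\delta/2$. ∎

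### A.7 Proof of Corollary 10

The group spans the algebra $I_n\otimes\mathbb R^{3\times3}$. Every automorphism of this algebra is inner, so every element of $N(\mathcal G)$ is a tensor product of two orthogonal matrices. Hence $\tilde q(x)=\sum_{i,j}(x_i\cdot x_j)^2$ is invariant under $N(\mathcal G)$.

With $X=\sqrt d\,Z/|Z|$ as before,
$$\tilde q(X)-t=\big(d^2\tilde q(Z)-t|Z|^4\big)/|Z|^4 .$$
The numerator has coefficient $d^2-t$ at $Z_{11}^4$ and coefficient $-2t$ at $Z_{11}^2Z_{22}^2$. One of these has modulus at least 1, so its Hermite expansion shows that the numerator has $L^2$ norm at least 1.

By Carbery and Wright (2001), a Gaussian quartic of $L^2$ norm at least 1 lies in $[-a,a]$ with probability $O(a^{1/4})$. Splitting on whether $|Z|^4>h^{-1/2}$ gives
$$\mathbb P(|\tilde q(X)-t|\le h)=O(d^2h^{1/8}).$$

Averaging a polynomial of degree less than $2d$ over $O(n)\otimes I_3$ gives a polynomial of degree less than $d$ in the six entries of $\sum_ix_ix_i^\top$. These polynomials span a space of dimension at most $d^6$. Apply the Hobby–Rice theorem to their conditional expectations given $\tilde q$. As in A.2, we obtain $F$ with at most $d^6$ sign changes and $A(F\circ\tilde q)\le2^{-d}$. Theorem 2 gives the lower bound for $Y=F(\tilde q(X))$.

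This task is fixed by $N(\mathcal G)$. The invariant predictor $F_h\circ\tilde q$ has risk $O(d^8h^{1/8})$ and Lipschitz constant polynomial in $d$ and $1/h$. Use it as $\mathcal B$, with no training steps, in Theorem 9. ∎

### A.8 Proof of Proposition 11

For unit vectors, $\mathbb E\,h_p(w\cdot X)h_p(w'\cdot X)=(w\cdot w')^p$. The nontrivial $g\in\mathcal G$ satisfies $w\cdot gw=2\mu^2-1$. Up to additive constants, the population losses are therefore
$$\varphi_{\rm DA}(\mu)=-\mu^p,\qquad\varphi_{\rm FA}(\mu)=-\mu^p+\frac{1-\kappa}4(2\mu^2-1)^p .$$
In particular,
$$\varphi_{\rm FA}'(\mu)=-p\mu^{p-1}+(1-\kappa)p\,\mu(2\mu^2-1)^{p-1}. \tag{10}$$

Each sample gradient is an average of vectors $(I-ww^\top)G_jX$, multiplied by fixed polynomials in $w\cdot X$, $w\cdot gX$ and $u\cdot X$. By Hölder's inequality, every fixed moment of its $u$-component is $O(1)$, and the sixth moment of its norm is $O(d^3)$. These bounds are uniform in $w$ and $k$.

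Under these bounds, Theorems 1.3 and 1.4 of Ben Arous et al. (2021) give the following. Suppose the population loss is a polynomial $\varphi(\mu)$ with $\varphi'<0$ on $(0,1)$, whose first nonzero derivative at 0 has order $j\ge2$. Then $\tilde O(d^{j-1})$ steps give $\mu\to1$ for a suitable step size. If $j\ge3$, $T=o(d^{j-1})$ and $\eta=O((dT)^{-1/2})$, then $\max_{t\le T}|\mu_t|\to0$.

Part 1 is the case $j=p$.

For even $p$, (10) is clearly negative when $0<\mu\le2^{-1/2}$. It is also negative when $2^{-1/2}<\mu<1$, because then $0<2\mu^2-1<\mu$. Moreover, $\varphi_{\rm FA}''(0)=-(1-\kappa)p<0$. Part 2 is thus the case $j=2$.

For odd $p$, (10) equals $(1-\kappa)p\mu+O(\mu^2)$. Let $z_t$ be the $u$-component of the negative spherical sample gradient. Its conditional mean is $-(1-\mu_t^2)\varphi_{\rm FA}'(\mu_t)$. So there is $a>0$ such that, for every sufficiently small fixed $\mu_*$,
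$$\mu_t\,\mathbb E[z_t\mid w_t]\le-a\mu_t^2\qquad\text{when }|\mu_t|\le\mu_* .$$
Renormalization divides by a number at least 1, so $|\mu_{t+1}|\le|\mu_t+\eta z_t|$. For a fixed integer $i\ge1$ and $|\mu_t|\le\mu_*$, it follows that
$$\mathbb E[\mu_{t+1}^{2i}\mid w_t]\le\mu_t^{2i}-2ia\eta\mu_t^{2i}+C_i\big(\eta^2\mu_t^{2i-2}+\eta^{2i}\big)\le\mu_t^{2i}+C_i'\eta^{i+1}.$$
For the last inequality, distinguish whether $\mu_t^2$ exceeds $C_i\eta/(2ia)$. Stopping at the first exit from $[-\mu_*,\mu_*]$ gives
$$\mathbb P\Big(\max_{t\le T}|\mu_t|>\mu_*\Big)\le\mu_*^{-2i}\big(\mathbb E\mu_0^{2i}+C_i'T\eta^{i+1}\big).$$
Since $T\le d^{O(1)}$ and $\eta\le d^{-\Omega(1)}$, the right side tends to zero for a sufficiently large fixed $i$. This proves part 3. ∎
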